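\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem{inneras}{Assumption}
\newenvironment{myas}[1]{\renewcommand\theinneras{#1}\inneras}{\endinneras}
\newtheorem{innerco}{Condition}
\newenvironment{mycondi}[1]{\renewcommand\theinnerco{#1}\innerco}{\endinnerco}
\numberwithin{equation}{section}

\begin{document}
\title{Quantile Treatment Effects without Rank Similarity:\\ Point Identification with Four Instrument Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that a discrete instrument can point identify quantile treatment effects when rank similarity fails. Each potential outcome is an unknown increasing function of a latent characteristic plus an independent shock, and the distribution of the shock may change with treatment. This model has so far been used to bound the effects on one treatment group. When the latent variables are bounded on one side and have smooth distributions, we prove that four instrument values identify the effects on the treated, on the untreated and on the population, under rank conditions. No parametric form, analyticity, completeness or large support is assumed. Three values do not suffice, and if the support restriction is simply dropped, no finite number does. The inverse problem is only mildly ill-posed. Over compact smoothness classes we obtain confidence bands that are valid in finite samples and shrink at rate $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$.
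\end{abstract}

\section{Introduction}

This paper asks how much variation in an instrumental variable (IV) is needed to point identify distributional treatment effects once rank similarity is given up. We answer the question for the model
\begin{equation}
Y_d=q_d(U+\xi_d),\qquad d\in\{0,1\},\label{eq:model}
\end{equation}
where $U$ is a characteristic on which individuals select into treatment, $\xi_d$ is a shock that they do not foresee, and $q_d$ is an unknown increasing function. If $\xi_0$ and $\xi_1$ have the same distribution, the model satisfies the rank similarity assumption of \citet{CH05}, under which a binary IV can identify the quantile treatment effect (QTE). Equal distributions are hard to defend when the treatment changes exposure to risk, as insurance and vaccination do.

\citet{HX23} propose \eqref{eq:model}, with one shock noisier than the other, as their leading alternative (their Model~1). They show that it preserves stochastic dominance in one direction, and use this to bound the QTE for either the treated or the untreated, depending on which shock is noisier. Their bounds collapse to a point if an observed distribution function lies exactly in the span of a few others. The revised version \citep{HX25} develops inference for the bounds and discusses point identification in the limit of infinitely many instrument values. These results leave open whether the model itself is identified by a discrete IV.

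We show that it is, provided the latent variables are bounded on one side. There are three main results.
\begin{enumerate}
\item[(i)] \emph{Four instrument values suffice} (Theorem~\ref{thm:main}). Under smoothness and rank conditions, they identify the distributions of both potential outcomes in both treatment groups. The propensity scores may be arbitrarily close together. The shocks need not be ordered, but when they are, the rank conditions can be checked from the data.
\item[(ii)] \emph{Three values do not} (Theorem~\ref{thm:three}). The failure occurs throughout a nonparametric class of well-behaved designs.
\item[(iii)] \emph{The effects can be learned at almost the parametric rate} (Theorem~\ref{thm:rate}), although the model involves two unknown transformations and a deconvolution with unknown noise.
\end{enumerate}

The number four has a simple explanation. Suppose, only for illustration, that $Y_1=q_1(U)$ and $Y_0=q_0(U+V)$ with $U,V\ge0$, and that selection is monotone as in \citet{IA94}. Four instrument values define three complier groups, and the marginal distributions of $Y_0$ and $Y_1$ are identified in each. This gives three functional equations in three unknown functions: $q_0$, $q_1$ and the distribution of $V$. Suppose these functions are known on $[0,x]$, and consider extending them slightly. A change in $q_1$ concerns people with $U$ near $x$ and almost no shock. A change in the distribution of $V$ concerns people with $U$ near zero and a shock near $x$. A change in $q_0$ concerns everyone with $U+V$ near $x$. If these three sets of people are divided among the complier groups in linearly independent proportions, the three changes can be told apart.

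The difficulty is to get started, because the three sets merge at $x=0$. We show that the resulting singularity is of Fuchsian type, and that its indicial determinants are nonzero at every order. This rules out all alternative solutions, including those far from the truth.

The boundary is a substantive requirement. Our results do not cover the normal shocks used in the numerical study of \citet{HX23}. Some restriction of this kind is unavoidable, however: with unrestricted two-sided shocks, the model is not identified for any finite number of instrument values (Proposition~\ref{prop:unbounded}).

Other ways of going beyond compliers with a discrete IV restrict the dependence between outcomes and selection. \citet{BMW17} use parametric marginal treatment effects, \citet{MST18} derive bounds under shape restrictions, and \citet{CFHW24} impose constant local dependence in a copula. Here the joint distribution of $U$ and the treatment is nonparametric. Factor models of potential outcomes, such as \citet{CHH03}, use auxiliary measurements of the factor. Nonlinear measurement and panel models \citep{HS08,Ev10,Ish26} likewise use the joint distribution of several variables for the same unit. We observe one outcome per person.

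The closest identification arguments come from difference-in-differences. \citet{AI06} allow unknown monotone transformations but hold the latent distribution fixed within groups, as rank similarity does (see also \citealp{VX17}). \citet{BS11} let the distribution of the shock change and recover the change by deconvolution, in a model where outcomes are linear in the factor. Model \eqref{eq:model} has both features. Our proofs borrow three general ideas: working outward from a boundary of the support, as in \citet{GPV09}; treating Taylor coefficients and flat remainders separately, as in Fuchsian equations \citep{BG73}; and passing from linear to nonlinear stability by interpolation \citep{SU09}.

Section~\ref{sec:id} states the conditions and the identification theorem. Section~\ref{sec:three} treats three instrument values, and Section~\ref{sec:inf} treats inference. Appendix~\ref{app:unb} discusses unbounded shocks. Appendix~\ref{app:proofs} contains all proofs.

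\section{Key Conditions and Identification of Treatment Effects}\label{sec:id}

Let $D\in\{0,1\}$ be the treatment, $Y=DY_1+(1-D)Y_0$ the observed outcome, and $Z\in\{z_1,\dots,z_L\}$ the instrument. Covariates are conditioned on and suppressed. The parameters of interest are
\[
QTE_\tau(d)=Q_{Y_1|D}(\tau|d)-Q_{Y_0|D}(\tau|d),\qquad d\in\{0,1\},
\]
and their unconditional counterpart.

\begin{myas}{M}\label{as:M}
For $d\in\{0,1\}$, conditional on $(D,Z)$, $Y_d$ has the distribution of $q_d(U+\xi_d)$, where $U\perp Z$ and $\xi_d\perp(U,D,Z)$.
\end{myas}

This is Model 1(i)--(ii) of \citet{HX23} with an exogenous instrument. It restricts neither the selection mechanism nor the joint distribution of the two shocks. Their Model 1(iii) adds that $\xi_0\overset{d}{=}\xi_1+V$ for some independent $V$, or the reverse. In that case we say that the shocks are \emph{ordered}.

\subsection{Introducing Key Conditions}

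Define $\mu=(\mu_1,\dots,\mu_{L-1})'$ by
\[
\mu_\ell(x)=P[U\le x,D=1|Z=z_{\ell+1}]-P[U\le x,D=1|Z=z_\ell].
\]
Under monotone selection, $\mu_\ell$ is the distribution function of $U$ in the $\ell$th complier group, multiplied by the share of that group.

We call a function \emph{smooth} if it is infinitely differentiable on $[0,\infty)$, with one-sided derivatives at zero. Its \emph{order} is the smallest $i\ge0$ for which its $i$th derivative at zero is nonzero. If there is no such $i$, the function is \emph{flat}.

\begin{myas}{B}\label{as:B}
For $d\in\{0,1\}$: (i) $q_d$ is smooth and $q_d'>0$ on $[0,\infty)$; (ii) $P[D=d]>0$, $U$ has support $[0,\infty)$ given $D=d$, and $\mu$ is smooth with $\mu(0)=0$; (iii) $\xi_d\ge0$, and its distribution function $F_{\xi_d}$ is smooth and not flat.
\end{myas}

Placing the lower bounds at zero is a normalization, and upper bounds are handled by changing the sign of $Y$. Part (iii) allows an atom at zero, and even $\xi_d=0$. It covers exponential, Erlang, half-normal and Lomax shocks, among others. The outcomes may be bounded or unbounded above. A \emph{structure} consists of $q_0,q_1,F_{\xi_0},F_{\xi_1}$ and a distribution of $(U,D)$ given $Z$ that satisfy Assumptions \ref{as:M} and \ref{as:B}.

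Let $K_dw(x)=\int_{[0,x]}w(x-y)\,dF_{\xi_d}(y)$, and put $F=K_1\mu$ and $G=K_0\mu$. Since $U\perp Z$,
\begin{align}
F_\ell(q_1^{-1}(y))&=P[Y\le y,D=1|Z=z_{\ell+1}]-P[Y\le y,D=1|Z=z_\ell],\label{eq:obs1}\\
G_\ell(q_0^{-1}(y))&=P[Y\le y,D=0|Z=z_\ell]-P[Y\le y,D=0|Z=z_{\ell+1}].\label{eq:obs0}
\end{align}
Thus the data reveal the curves traced by $F$ and $G$, but not how they are parametrized. Write $f=F'$ and $g=G'$. The following condition is stated for $L=4$.

\begin{mycondi}{R}\label{co:R}
(i) $\mu$ has finite order $p_0$, and the vectors $e\equiv\mu^{(p_0)}(0)$, $\mu^{(p_0+1)}(0)$ and $\mu^{(p_0+2)}(0)$ are linearly independent. (ii) The Taylor series of $F_{\xi_0}$ and $F_{\xi_1}$ at zero are not proportional. (iii) The function $\Delta(x)=\det[e,f(x),g(x)]$ has no multiple zero in $(0,\infty)$.
\end{mycondi}

Part (i) says that the three complier groups differ near the bottom of the distribution. Part (ii) says that rank similarity fails there; see Remark~\ref{rem:RS} for the case in which it holds. The three columns in part (iii) are the three compositions described in the Introduction.

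\subsection{Identification of Treatment Effects}

The two curves are linked by a convolution. Write $Iw(x)=\int_0^xw(y)\,dy$ and $(k*w)(x)=\int_0^xk(x-y)w(y)\,dy$, and let $\beta_d$ be the order of $F_{\xi_d}$. Relabeling the treatments if necessary, suppose that $\beta\equiv\beta_0-\beta_1\ge0$.

\begin{lemma}\label{lem:K}
There are a constant $c$ and a smooth function $k$ such that the operator $Kw=cw+k*w$ satisfies $KK_1=K_0$. In particular, $G=KF$. Moreover:
\begin{enumerate}
\item[(a)] $K=I^\beta(\kappa+k_0*{})$ for some $\kappa\ne0$ and smooth $k_0$, and $K$ is injective on locally bounded right-continuous functions;
\item[(b)] $k$ is not flat if and only if Condition \ref{co:R}(ii) holds;
\item[(c)] if $\xi_0\overset{d}{=}\xi_1+V$ with $V$ independent of $\xi_1$, then $c=P[V=0]$ and $k$ is the density of $V$ on $(0,\infty)$.
\end{enumerate}
\end{lemma}

Rank similarity is the case in which $K$ is the identity. In general $K$ is unknown, and so are both parametrizations. Our main result is that all three can be recovered.

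\begin{theorem}\label{thm:main}
Let $L=4$, and suppose the data are generated by a structure that satisfies Condition \ref{co:R}. Then every structure that generates the same distribution of $(Y,D)$ given $Z$ has the same $(q_0,q_1,K)$, up to a common rescaling of the latent variables, and the same
\[
P[Y_d\le\cdot\,,D=d'|Z=z]\qquad\text{for all }d,d',z.
\]
Hence $QTE_\tau(1)$, $QTE_\tau(0)$ and the unconditional QTE are point identified for all $\tau\in(0,1)$, as are the corresponding average effects when they exist.
\end{theorem}

Condition \ref{co:R} is imposed only on the true structure. Once $(q_0,q_1,K)$ is known, the counterfactual distributions follow from
\begin{equation}
P[Y_0\le q_0(\cdot),D=d|Z=z]=K\big\{P[Y_1\le q_1(\cdot),D=d|Z=z]\big\}.\label{eq:cf}
\end{equation}
For $d=1$ the right side is observed. For $d=0$ the left side is observed, and $K$ can be inverted. This is why both treatment groups are covered, whichever shock is noisier. When $L>4$, the theorem applies to any four values that satisfy its conditions.

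\begin{remark}[Rank Similarity Can Be Recognized]\label{rem:RS}
Suppose that $\xi_0\overset{d}{=}\xi_1$ and Condition \ref{co:R}(i) holds. Then no structure that satisfies Condition \ref{co:R}(ii) generates the same data; see the end of Section~\ref{pf:main}. A researcher who allows both possibilities can therefore learn which one holds, and can use \citet{CH05} in the first case and Theorem~\ref{thm:main} in the second.
\end{remark}

\subsection{Understanding Key Conditions}

When the shocks are ordered, Conditions \ref{co:R}(i) and (iii) follow from a property of the observed distributions of the less noisy outcome. Let $\delta_\ell(y)$ be the derivative of the right side of \eqref{eq:obs1}. Under monotone selection, $\delta_\ell$ is proportional to the density of $Y_1$ in the $\ell$th complier group.

\begin{proposition}\label{prop:suff}
Let $L=4$. Suppose that $\xi_0\overset{d}{=}\xi_1+V$ with $V$ independent of $\xi_1$, and that Condition \ref{co:R}(ii) holds. Suppose that $\delta_1$ is positive above $q_1(0)$ and is not flat at $q_1(0)$. Suppose also that the likelihood ratios $r_2=\delta_2/\delta_1$ and $r_3=\delta_3/\delta_1$ extend smoothly to $q_1(0)$ and satisfy
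\begin{equation}
r_2'\ne0,\qquad r_2'r_3''-r_3'r_2''\ne0\label{eq:wr}
\end{equation}
on the whole range of $q_1$. Then Condition \ref{co:R} holds, and $\Delta$ has no zero in $(0,\infty)$.
\end{proposition}

The first inequality in \eqref{eq:wr} is a monotone likelihood ratio property. The second says that one likelihood ratio is a strictly convex or strictly concave function of the other. Together they make $(1,r_2,r_3)$ an extended Chebyshev system \citep{KS66}. They do not involve the shape of $V$.

\begin{example}[Insurance]\label{ex:ins}
Let $Y$ measure ill health and let $D=1$ denote coverage. Baseline risk $U$ has a smooth positive density on $[0,\infty)$. The insured have $Y_1=q_1(U)$. The uninsured have $Y_0=q_0(U+V)$, where the extra shock $V\ge0$ has a smooth distribution function whose derivative is not flat. The shock may be zero with positive probability. Coverage is chosen according to $D=1\{\eta\le\pi_Z+\rho U\}$, where $\eta$ is an independent standard normal variable, $\rho\ne0$, and $\pi_{z_1}<\dots<\pi_{z_4}$. Then \eqref{eq:wr} holds (Section~\ref{pf:suff}). Four premium levels, however close, therefore identify the effects of insurance on the insured and on the uninsured.
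\end{example}

\section{Three Instrument Values Are Not Enough}\label{sec:three}

With three instrument values there are two equations in three unknown functions. The next theorem shows that this count reflects a real failure of identification. In a large class of designs, the data can be fitted exactly by an exponential shock, whether or not the true shock is exponential.

\begin{theorem}\label{thm:three}
Let $L=3$, and consider a structure with monotone selection, a positive share of always-takers, and the following properties.
\begin{enumerate}
\item[(i)] $\xi_1=0$, and $\xi_0$ has a smooth, positive, log-concave density on $[0,\infty)$ that is not exponential.
\item[(ii)] In the two complier groups, $U$ has smooth positive densities $f_1,f_2$ with $(f_2/f_1)'>0$ on $[0,\infty)$. Among never-takers, if there are any, the distribution of $U$ is a mixture of these two.
\end{enumerate}
Then there is an observationally equivalent structure in which $\xi_1=0$ and $\xi_0$ is exponential. Moreover, there is a nonzero bounded continuous function $\zeta$, which does not depend on the always-takers, such that the two structures imply different distributions of $Y_0$ given $D=1$ whenever $E[\zeta(U)|\text{always-taker}]\ne0$.
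\end{theorem}

So $QTE_\tau(1)$ is unidentified for some $\tau$ unless the always-takers happen to satisfy a linear restriction. Together with Theorem~\ref{thm:main}, this gives the cost of relaxing rank similarity in this model: two additional instrument values.

\section{Estimation and Confidence Bands}\label{sec:inf}

Deconvolution problems often have logarithmic rates of convergence. The present one does not, because solving it uses only finitely many derivatives of the observed distributions.

Let $L=4$ and $J_{dz}(x)=P[U+\xi_1\le x,D=d|Z=z]$. All observed and counterfactual distributions are determined by $\theta=(q_0,q_1,c,k,\{J_{dz}\})$. We take the lower endpoints of the outcomes to be known and set $q_0(0)=q_1(0)=0$. We fix the latent scale by $q_1'(0)=1$.

\begin{myas}{C}\label{as:C}
$\Theta$ is a set of such parameters, generated by structures with $\beta_0\ge\beta_1$ and smooth $J_{dz}$. It is compact under uniform convergence of every derivative on bounded intervals.
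\end{myas}

By the Arzel\`a--Ascoli theorem, a closed set is compact if each derivative is uniformly bounded on each bounded interval. The bounds may grow arbitrarily fast with the order of the derivative, so analyticity is not implied.

Write $P_\theta(y,d|z)=P_\theta[Y\le y,D=d|Z=z]$, and let
\[
\delta(\tilde\theta,\theta)=\max_{d,z}\sup_y|P_{\tilde\theta}(y,d|z)-P_\theta(y,d|z)|.
\]
Suppose we have $n_z$ independent observations with $Z=z$, and let $\hat P(y,d|z)$ be the empirical counterpart of $P_\theta(y,d|z)$. Put $n=\min_zn_z$, and define
\[
\hat\Theta=\Big\{\tilde\theta\in\Theta:\ \sup_y|\hat P(y,d|z)-P_{\tilde\theta}(y,d|z)|\le\sqrt{\log(16/\alpha)/(2n_z)}\ \text{ for all }d,z\Big\}.
\]

\begin{theorem}\label{thm:rate}
Let Assumption \ref{as:C} hold, and let $\theta\in\Theta$ be the true parameter.
\begin{enumerate}
\item[(i)] For all sample sizes, $P[\theta\in\hat\Theta]\ge1-\alpha$.
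\item[(ii)] Suppose that $\theta$ satisfies Condition \ref{co:R} and that $\Delta$ has no zero in $(0,\infty)$. For every $\varepsilon\in(0,1)$ and all $\bar y_d$ in the range of $q_d$, there is a constant $C$ such that, for all $\tilde\theta\in\Theta$,
\[
\max_{d,d',z}\sup_{y\le\bar y_d}\big|(P_{\tilde\theta}-P_\theta)[Y_d\le y,D=d'|Z=z]\big|\le C\,\delta(\tilde\theta,\theta)^{1-\varepsilon}.
\]
In particular, the left side is $O_P(n^{-1/2+\varepsilon})$ uniformly over $\tilde\theta\in\hat\Theta$.
\end{enumerate}
\end{theorem}

Projecting $\hat\Theta$ gives simultaneous confidence bands for all the counterfactual distributions. Their coverage does not depend on Condition \ref{co:R}. If the distribution of $Z$ is known, as in an experiment, the projection also gives intervals for the QTEs. Under (ii), these have length $O_P(n^{-1/2+\varepsilon})$ at any quantile where both potential outcomes have positive density. Any element of $\hat\Theta$ is an estimator with the same rate. The constant $C$ depends on $\theta$ and $\Theta$, and we do not address how to compute the projection efficiently.

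\appendix

\section{Unbounded Shocks}\label{app:unb}

The next result shows that Assumption \ref{as:B} cannot simply be dropped. It uses a periodic perturbation, a device familiar from the identification of duration models \citep{Rid90}.

\begin{proposition}\label{prop:unbounded}
For every $L\ge2$, there are two specifications that satisfy Assumption \ref{as:M}, with smooth increasing $q_d:\mathbb R\to\mathbb R$, monotone selection, $L$ distinct propensity scores and ordered shocks, that generate the same data but different distributions of $Y_0$ given $D=1$.
\end{proposition}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:K}}

Integration by parts gives
\[
K_d=I^{\beta_d}\big(F_{\xi_d}^{(\beta_d)}(0)+F_{\xi_d}^{(\beta_d+1)}*{}\big).
\]
An operator $\kappa+k_0*{}$ with $\kappa\ne0$ and smooth $k_0$ has an inverse of the same form, given by the Volterra resolvent. All these operators commute. Hence an operator $K$ of the form in (a) solves $KK_1=K_0$, and it is injective because both of its factors are. If $\beta=0$, then $c=\kappa$ and $k=k_0$. If $\beta>0$, then $c=0$ and $k$ has order $\beta-1$.

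Applying $KK_1=K_0$ to the constant function $1$ gives $F_{\xi_0}-cF_{\xi_1}=k*F_{\xi_1}$. The right side is flat if and only if $k$ is, and its order exceeds $\beta_1$. This proves (b).

In (c), the lower endpoints of the supports add, so $V\ge0$. Convolution with the law of $V$ also solves $KK_1=K_0$. It equals $K$ because $K_1$ is injective and commutes with both operators. $\square$

\subsection{A Singular Linear System}\label{pf:lin}

Theorems \ref{thm:main} and \ref{thm:rate} rest on two lemmas about one linear system. Fix a structure with $\beta\ge0$ that satisfies Conditions \ref{co:R}(i)--(ii). Let $p\ge1$ be the order of $F$, let $m-1\ge0$ be the order of $k$, and let $\nu=k^{(m-1)}(0)\ne0$.

Since $F=K_1\mu$, the vectors $F^{(p)}(0)$, $F^{(p+1)}(0)$ and $F^{(p+2)}(0)$ are linearly independent, and the first is proportional to $e$. Multiply $F$ and $G$ by the matrix that turns these into the unit vectors. This changes $\Delta$ only by a constant factor. Index the three components by $P\in\{p,p+1,p+2\}$. We may then take $e=(1,0,0)'$, and
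\[
F_P(x)=x^P/P!+O(x^{P+1}).
\]
Put $H=k*F$, so that $G=cF+H$.

Call smooth $\mathbb R^3$-valued functions $(\phi,\psi,\chi,\Phi)$ \emph{admissible} if, as $x\to0$,
\begin{gather*}
\phi_P,\ \psi_P=\frac{x^{P-1}}{(P-1)!}+O(x^P),\qquad \Phi_P=\frac{x^P}{P!}+O(x^{P+1}),\\
\chi_P=\frac{\nu x^{P+m-1}}{(P+m-1)!}+O(x^{P+m}).
\end{gather*}
For example, $(f,f,H',F)$ is admissible. Let $r=(a,b,h,\gamma)$ consist of three smooth scalar functions and a number, with $a(0)=a'(0)=b(0)=0$. Define
\begin{equation}
\Lambda r=c(b-a)\phi+b\chi-k*(a\psi)-h*\Phi-\gamma\Phi.\label{eq:Lam}
\end{equation}

Let $a_s$ and $b_s$ be the Taylor coefficients of $x^{s+1}$ in $a$ and $b$, and let $w_s=b_s-a_s$. Put $\omega_0=\gamma$ and $\omega_i=h^{(i-1)}(0)$ for $i\ge1$. We assign a \emph{level} to these coefficients as follows.
\begin{itemize}
\item The coefficient $\omega_i$ has level $i$, and $a_s$ has level $s+m$.
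\item If $c=0$, then $b_s$ has level $s+m$.
\item If $c\ne0$, we use $w_s$ in place of $b_s$, and it has level $s$.
\end{itemize}

\begin{lemma}\label{lem:taylor}
For each $\sigma\ge0$, the coefficients of $r$ of level at most $\sigma$ are bounded by a constant times $\max_{i\le p+2+\sigma}|(\Lambda r)^{(i)}(0)|$. If they all vanish, then $(\Lambda r)_P=O(x^{P+\sigma+1})$.
\end{lemma}

\begin{proof}
Write $[P]_s=P(P+1)\cdots(P+s)$, and recall that $I^i(x^j/j!)=x^{i+j}/(i+j)!$. By admissibility, a coefficient of level $\sigma$ contributes to $(\Lambda r)_P$ only at orders $x^{P+\sigma}$ and higher. This proves the last claim. With $s=\sigma-m$, it also gives
\begin{equation}
(\Lambda r)_P^{(P+\sigma)}(0)=c\,w_\sigma[P]_\sigma+\nu\big(b_s[P+m]_s-a_s[P]_s\big)-\omega_\sigma+\cdots,\label{eq:ind}
\end{equation}
where the omitted terms are linear in coefficients of lower level, and the middle term is absent if $s<0$. By induction on $\sigma$, it suffices to show that the three equations \eqref{eq:ind} determine the coefficients of level $\sigma$. That is, the functions of $P$ that multiply these coefficients must be linearly independent on $\{p,p+1,p+2\}$.

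Suppose first that $\sigma\le m$. Since $a_0=0$, the relevant functions are the constant and at most one other, namely $[P]_\sigma$ if $c\ne0$, or $P+m$ if $c=0$ and $\sigma=m$. The other function is strictly increasing, so independence holds.

Now suppose that $s\ge1$. For a function $t$ of $P$, let $\nabla t(P)=t(P+1)-t(P)$ and $\varrho(t)=\nabla t(p+1)/\nabla t(p)$. The functions $1,t_1,t_2$ are linearly independent if $\varrho(t_1)$ and $\varrho(t_2)$ are defined and differ. Since $\nabla[P]_s=(s+1)(P+1)\cdots(P+s)$,
\[
\varrho([P]_s)=1+\frac{s}{p+1},\qquad\varrho([P+m]_s)=1+\frac{s}{p+m+1}.
\]
These differ, which settles the case $c=0$.

If $c\ne0$, then $b_s=a_s+w_s$ and $w_s$ has lower level. The relevant functions are therefore $1$, $[P]_{s+m}$ and $t=[P+m]_s-[P]_s$. Let $T_1>T_0>0$ be the values at $p$ of $\nabla[P+m]_s$ and $\nabla[P]_s$. Then
\[
\varrho(t)=\frac{T_1\big(1+\frac{s}{p+m+1}\big)-T_0\big(1+\frac{s}{p+1}\big)}{T_1-T_0}<1+\frac{s}{p+1}<\varrho([P]_{s+m}).\qedhere
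\]
\end{proof}

To control $r$ beyond its Taylor series, define
\[
(u_1,\phi^*)=\begin{cases}(c(b-a),\ \phi)&\text{if }c\ne0,\\(-\nu I^ma,\ \psi)&\text{if }c=0,\end{cases}
\qquad u_2=b,\qquad u_3=-I^{p+1}h.
\]
The vector $u$ determines $(a,b,h)$ by differentiation. Put $v=(u_1,\,x^mu_2,\,x^{1-p}u_3)'$ and $S_P=x^{1-P}(\Lambda r)_P$. Let $M(x)$ be the matrix whose row $P$ is
\[
\big(x^{1-P}\phi_P^*(x),\ x^{1-P-m}\chi_P(x),\ 1\{P=p\}\big).
\]

\begin{lemma}\label{lem:volt}
The matrix $M$ is smooth and $M(0)$ is invertible. For $x>0$, $\det M(x)$ is a power of $x$ times $\det[\phi^*(x),\chi(x),e]$. For each $T$ there is a constant $C$ such that, for all $r$ with $\gamma=0$ and all $x\in(0,T]$,
\begin{equation}
|M(x)v(x)|\le|S(x)|+Cx^{m-1}\int_0^xy^{-m}|v(y)|\,dy.\label{eq:volt}
\end{equation}
If $M$ is invertible on $[0,T]$, there are $N_0\ge m$ and $C'$ such that, whenever $\gamma=0$, $N\ge N_0$ and $v=O(x^N)$,
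\begin{equation}
\sup_{(0,T]}x^{-N}|v(x)|\le C'\sup_{(0,T]}x^{-N}|S(x)|.\label{eq:weight}
\end{equation}
\end{lemma}

\begin{proof}
Smoothness follows from admissibility, and the formula for $\det M(x)$ follows by rescaling rows and columns. Expanding along the last column,
\[
\det M(0)=\frac{\nu}{p!\,(p+m+1)!}-\frac{\nu}{(p+1)!\,(p+m)!}=\frac{-\nu m}{(p+1)!\,(p+m+1)!}\ne0.
\]

We next write $\Lambda r=u_1\phi^*+u_2\chi+u_3e$ plus remainders. Since $\Phi$ has order $p$ and $\Phi^{(p)}(0)=e$,
\[
-h*\Phi=u_3e+\Phi^{(p+1)}*u_3.
\]
Component $P$ of the last term is bounded by $Cx^{P-p-1}\int_0^x|u_3|$.

If $c\ne0$, the only other remainder is $k*(a\psi)$. As $a=u_2-u_1/c$, its component $P$ is bounded by $Cx^{P+m-2}\int_0^x(|u_1|+|u_2|)$.

If $c=0$, integrate by parts $m$ times, using that $k$ has order $m-1$:
\[
k*(a\psi)(x)=\nu\psi(x)I^ma(x)+(-1)^m\int_0^x\partial_y^m\big[k(x-y)\psi(y)\big]\,I^ma(y)\,dy.
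\]
For $0\le y\le x\le T$ and $0\le i\le m$, we have $|k^{(m-i)}(x-y)|\le Cx^{i-1}$ and $|\psi_P^{(i)}(y)|\le Cx^{P-1-i}$. These bounds also hold when the exponent is negative, because $x\le T$. Hence component $P$ of the integral is bounded by $Cx^{P-2}\int_0^x|u_1|$.

Now multiply row $P$ by $x^{1-P}$. The leading terms become $Mv$. Each remainder becomes at most a constant times $x^{-1}\int_0^x|v|$ or $x^{m-1}\int_0^xy^{-m}|v|$, and the second of these dominates the first. This proves \eqref{eq:volt}.

Finally, $x^{m-1}\int_0^xy^{N-m}\,dy=x^N/(N-m+1)$. Neither $C$ nor $\sup_{[0,T]}|M^{-1}|$ depends on $N$. For large $N$, the integral term in \eqref{eq:volt} can therefore be absorbed into the left side, which gives \eqref{eq:weight}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Condition \ref{co:R} is symmetric in the two treatments, so we may assume that $\beta\ge0$. Mark an observationally equivalent structure with tildes.

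\medskip\noindent\emph{Step 1: leading terms.} By Assumption \ref{as:B}, the support of $Y$ given $D=d$ determines the range of $q_d$. Hence $A=q_1^{-1}\circ\tilde q_1$ and $B=q_0^{-1}\circ\tilde q_0$ are smooth bijections of $[0,\infty)$ with positive derivatives. By \eqref{eq:obs1}--\eqref{eq:obs0},
\[
\tilde F=F\circ A,\qquad\tilde G=G\circ B.
\]
Rescale the latent variables of the second structure so that $A'(0)=1$.

The orders of $G$ and $F$ differ by $\beta$, and composition with $A$ or $B$ preserves orders. So $\tilde\beta_0-\tilde\beta_1=\beta$, and Lemma~\ref{lem:K} gives
\begin{equation}
G\circ B=\tilde K(F\circ A).\label{eq:key}
\end{equation}
Comparing leading terms in component $P$ yields $\kappa B'(0)^{P+\beta}=\tilde\kappa$. This holds for both $P=p$ and $P=p+1$, so $B'(0)=1$ and $\tilde\kappa=\kappa$. In particular, $\tilde c=c$.

\medskip\noindent\emph{Step 2: an exact linear equation.} Put $a(x)=A(x)-x$, $b(x)=B(x)-x$, $h=\tilde k-k$ and $\gamma=0$. Since $G=cF+H$, equation \eqref{eq:key} reads
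\[
c(F\circ B-F\circ A)+(H\circ B-H)-k*(F\circ A-F)-h*(F\circ A)=0.
\]
This is $\Lambda r=0$ for the coefficients $\Phi=F\circ A$ and
\[
\phi=\int_0^1f\big(A+t(B-A)\big)dt,\qquad\psi=\int_0^1f(x+ta)\,dt,\qquad\chi=\int_0^1H'(x+tb)\,dt.
\]
These are admissible because $A'(0)=B'(0)=1$. No approximation has been made. By Lemma~\ref{lem:taylor}, the functions $a$, $b$ and $h$ are flat.

\medskip\noindent\emph{Step 3: uniqueness near zero.} By Step 2, $v=O(x^N)$ for every $N$. The matrix $M$ is invertible on some interval $[0,T]$ with $T>0$, and $S=0$. By \eqref{eq:weight}, $v=0$ on this interval, and hence $a=b=h=0$ there.

\medskip\noindent\emph{Step 4: continuation.} Let $x_0>0$ be the supremum of those $T$ for which $a=b=h=0$ on $[0,T]$, and suppose that $x_0<\infty$. On $(0,x_0]$ we have $\phi=\psi=f$ and $\chi=H'=g-cf$. So $\det M(x)$ equals $\Delta(x)$ there, up to a nonzero constant and a power of $x$. Both functions are smooth, so by Condition \ref{co:R}(iii), $\det M$ is either nonzero at $x_0$ or has a simple zero there. Thus $|M(x)^{-1}|\le C/(x-x_0)$ on some interval $(x_0,x_1]$, and \eqref{eq:volt} gives
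\[
|v(x)|\le\frac{C}{x-x_0}\int_{x_0}^x|v(y)|\,dy,\qquad x\in(x_0,x_1].
\]
The function $v$ is smooth and vanishes to the left of $x_0$. Hence $V_N=\sup_{(x_0,x_1]}(x-x_0)^{-N}|v(x)|$ is finite for every $N$. The display implies $V_N\le CV_N/(N+1)$, so $V_N=0$ for large $N$. This contradicts the definition of $x_0$.

\medskip\noindent\emph{Step 5: counterfactuals.} We have shown that $\tilde q_d=q_d$ and $\tilde K=K$. Equation \eqref{eq:cf} holds in both structures, since $KK_1=K_0$. As $K$ is injective, it determines all the counterfactual distributions from the observed ones. $\square$

\medskip
For Remark~\ref{rem:RS}, suppose that a structure satisfying Condition \ref{co:R}(ii) generates the same data as the rank-similar one. It also satisfies Condition \ref{co:R}(i), because linear independence of the first three derivatives is preserved by $K_1$ and by composition with $A$. Steps 1 and 2 use only these two conditions. Apply them with the rank-similar structure in the role of the alternative, so that $\tilde k=0$. They show that $h=-k$ is flat, which contradicts Lemma~\ref{lem:K}(b).

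\subsection{Proofs for Proposition \ref{prop:suff} and Example \ref{ex:ins}}\label{pf:suff}

The hypotheses are unchanged by the smooth change of variable $y=q_1(x)$. So we may write $f=f_1R$ with $R=(1,r_2,r_3)'$, where $R$ is now a function of $x$. By \eqref{eq:wr}, the vectors $R(0),R'(0),R''(0)$ are linearly independent. Since $f_1$ is not flat and $F=K_1\mu$, Condition \ref{co:R}(i) follows, and $e$ is proportional to $R(0)$.

Because $g=cf+k*f$, the determinant $\Delta(x)$ is a nonzero multiple of
\[
\int_0^x\det[R(0),R(x),R(y)]\,f_1(y)\,k(x-y)\,dy.
\]
By \eqref{eq:wr}, the curve $(r_2,r_3)$ is the graph of a strictly convex or strictly concave function. The determinant in the integrand therefore has one strict sign for $0<y<x$. By Lemma~\ref{lem:K}, $k$ is nonnegative and is not identically zero on $(0,x)$. Hence $\Delta(x)\ne0$.

In Example~\ref{ex:ins}, $f_\ell(x)$ is a common positive factor times
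\[
E_\ell(x)=\int_{\pi_{z_\ell}}^{\pi_{z_{\ell+1}}}e^{-\rho tx-t^2/2}\,dt.
\]
The Wronskians of $(E_1,E_2)$ and $(E_1,E_2,E_3)$ are nonzero multiples of integrals of Vandermonde determinants over $t_1<t_2$ and $t_1<t_2<t_3$, with positive weights. So they never vanish. They equal $E_1^2r_2'$ and $E_1^3(r_2'r_3''-r_3'r_2'')$, which gives \eqref{eq:wr}. $\square$

\subsection{Proof of Theorem \ref{thm:three}}

In this proof, $F=(F_1,F_2)'$ denotes the distribution functions of $U$ in the two complier groups, $k$ is the density of $\xi_0$, and $G=k*F$. Put $r=f_2/f_1$ and $\rho=g_2/g_1$. For $w>0$,
\[
g_1(w)\rho'(w)=k(0)f_1(w)\{r(w)-\rho(w)\}+\int_0^w\{r(x)-\rho(w)\}\frac{k'}{k}(w-x)\,f_1(x)k(w-x)\,dx.
\]
The first term is positive, since $\rho(w)$ is an average of $r$ over $[0,w]$. The second is a multiple of the covariance of two nondecreasing functions of $x$, and is nonnegative. Hence $\rho'>0$.

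\medskip\noindent\emph{Step 1: a tangent construction.} The curve $F$ is the graph of a strictly convex function from $(0,0)$ to $(1,1)$. By Jensen's inequality, $G(w)$ lies strictly above this graph. Since $\rho$ is strictly increasing, the tangent to $G$ at $G(w)$ passes strictly below $(1,1)$. The forward tangent ray therefore crosses the graph exactly once, and transversally. This defines smooth functions $\alpha$ and $\lambda>0$ on $(0,\infty)$ with
\begin{equation}
F(\alpha(w))=G(w)+\lambda(w)g(w),\qquad r(\alpha(w))>\rho(w).\label{eq:tan}
\end{equation}
Differentiating \eqref{eq:tan} and taking the determinant with $g$ gives $\alpha'f_1(\alpha)\{r(\alpha)-\rho\}=\lambda g_1\rho'$. So $\alpha'>0$.

To treat $w=0$, change basis so that $F=(x+O(x^2),\,x^2/2+O(x^3))'$. Then $w^{-3}\det[F(wt)-G(w),\,g(w)]$ is smooth in $(w,t)$, and equals $k(0)t(1-t)/2$ at $w=0$. The implicit function theorem gives a smooth root $t(w)$ with $t(0)=1$. The corresponding $\lambda$ is smooth with $\lambda(0)=1/k(0)>0$, so this root is the forward crossing. Thus $\alpha$ and $\lambda$ are smooth on $[0,\infty)$, with $\alpha(0)=0$ and $\alpha'(0)=1$.

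\medskip\noindent\emph{Step 2: the second structure.} Return to the original basis, and let $\varphi(w)=\int_0^w1/\lambda$. By \eqref{eq:tan}, $\lambda g_1<1-G_1$, so $\varphi\ge-\log(1-G_1)\to\infty$. Also $F_1(\alpha)>G_1\to1$, so $\alpha\to\infty$. Hence $B=\varphi^{-1}$ and $A=\alpha\circ B$ are smooth bijections of $[0,\infty)$ with positive derivatives.

Equation \eqref{eq:tan} becomes $(G\circ B)+(G\circ B)'=F\circ A$. Since $G(0)=0$, this says that $G\circ B$ is the convolution of $F\circ A$ with the standard exponential density. Keep the selection mechanism, and take
\[
\tilde U=A^{-1}(U),\qquad\tilde q_1=q_1\circ A,\qquad\tilde q_0=q_0\circ B,\qquad\tilde\xi_1=0,\qquad\tilde\xi_0\sim\mathrm{Exp}(1).
\]
Then $Y_1$ is unchanged for everyone. The distribution of $Y_0$ is unchanged in both complier groups, and by linearity among never-takers. The two structures are therefore observationally equivalent.

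\medskip\noindent\emph{Step 3: the counterfactuals differ.} Let $\bar F=1-F_{\xi_0}$. Given $U=x$, the probability that $Y_0>q_0(w)$ is $\bar F(w-x)$ in the first structure, and $\exp\{-(\varphi(w)-A^{-1}(x))_+\}$ in the second. Suppose these agree for all $x$ and $w$. Comparing the sets on which they equal one gives $A^{-1}=\varphi$. Then $\bar F(w-x)\bar F(x)=\bar F(w)$ for $0\le x\le w$, so $\xi_0$ is exponential, contrary to (i).

Hence, for some $w$, the difference of the two probabilities is a nonzero bounded continuous function $\zeta(x)$. The two values of $P[Y_0>q_0(w),D=1]$ differ by the share of always-takers times $E[\zeta(U)|\text{always-taker}]$. $\square$

\subsection{Proof of Theorem \ref{thm:rate}}

We use the Dvoretzky--Kiefer--Wolfowitz inequality in the form of \citet{Mas90}: an empirical distribution function based on $n_z$ independent observations differs from the true one by more than $t$ with probability at most $2e^{-2n_zt^2}$. Apply it to the variable that equals $Y$ if $D=d$ and $+\infty$ otherwise. A union bound over the eight pairs $(d,z)$ gives (i). It also gives $\delta(\tilde\theta,\theta)=O_P(n^{-1/2})$ uniformly over $\hat\Theta$. It remains to prove the inequality in (ii). Write $\delta=\delta(\tilde\theta,\theta)$.

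\medskip\noindent\emph{Step 1: localization.} Take a sequence in $\Theta$ along which $\delta\to0$, and let $\theta^*$ be a limit point. By continuity, $P_{\theta^*}(y,d|z)=P_\theta(y,d|z)$ for $y$ in the range of $q_d^*$. Under $\theta^*$, the upper limits of these functions sum to one over $d$, so equality holds for all $y$. Theorem~\ref{thm:main} and the normalization give $\theta^*=\theta$. By compactness, $\delta$ is bounded away from zero outside any neighborhood of $\theta$. We may therefore assume that $\tilde\theta$ is as close to $\theta$ as we wish.

Fix $T$ with $q_d(T)>\bar y_d$ for both $d$, and let $\|\cdot\|_i$ be the $C^i$ norm on $[0,T]$. For $\tilde\theta$ near $\theta$, the maps $A=q_1^{-1}\circ\tilde q_1$ and $B=q_0^{-1}\circ\tilde q_0$ are defined on $[0,T]$. Define $a,b,h$ as in Section~\ref{pf:main}, and let $\gamma=\tilde c-c$. The normalization gives $a(0)=a'(0)=b(0)=0$.

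By Assumption \ref{as:C}, every function $w$ below has all its $C^j$ norms bounded uniformly in $\tilde\theta$. The interpolation inequality $\|w\|_i\le C\|w\|_0^{1-i/j}\|w\|_j^{i/j}$ then gives
\begin{equation}
\|w\|_i\le C_{i,\varepsilon}\|w\|_0^{1-\varepsilon}\qquad\text{for every }i\text{ and every }\varepsilon\in(0,1).\label{eq:interp}
\end{equation}

\medskip\noindent\emph{Step 2: the linear estimate.} Let $\Lambda$ be the operator \eqref{eq:Lam} with coefficients $(f,f,H',F)$. Since $\Delta$ has no zero, $M$ is invertible on $[0,T]$. Choose $\sigma\ge m$ with $N=\sigma+2\ge N_0$, and put $i=p+\sigma+3$.

Let $r^0$ be the polynomial part of $r$ formed by its coefficients of level at most $\sigma$. By Lemma~\ref{lem:taylor}, these coefficients, which include $\gamma$, are bounded by $C\|\Lambda r\|_i$. For $r-r^0$ we have $\gamma=0$ and $v=O(x^N)$. By Lemma~\ref{lem:taylor} and Taylor's theorem, the corresponding $S$ satisfies $|S(x)|\le Cx^N\|\Lambda r\|_i$. Applying \eqref{eq:weight} to $r-r^0$ and adding back $r^0$ gives
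\begin{equation}
X\equiv\|u\|_0+|\gamma|\le C\|\Lambda r\|_i.\label{eq:linest}
\end{equation}

\medskip\noindent\emph{Step 3: the nonlinear estimate.} By \eqref{eq:obs1}--\eqref{eq:obs0}, both $\|\tilde F-F\circ A\|_0$ and $\|\tilde G-G\circ B\|_0$ are at most $C\delta$. Since $\tilde G=\tilde K\tilde F$, the function $E=G\circ B-\tilde K(F\circ A)$ satisfies $\|E\|_0\le C\delta$. By \eqref{eq:interp}, $\|E\|_i\le C\delta^{1-\varepsilon}$. Moreover,
\[
E-\Lambda r=(G\circ B-G-bg)-K(F\circ A-F-af)-(\tilde K-K)(F\circ A-F).
\]
Each term on the right is quadratic in $r$, so $\|E-\Lambda r\|_i\le C\|r\|_i^2$. The functions $a,b,h$ are linear combinations of derivatives of $u$, so \eqref{eq:interp} gives $\|r\|_i\le CX^{1-\varepsilon}$. Substituting in \eqref{eq:linest},
\[
X\le C\delta^{1-\varepsilon}+CX^{2(1-\varepsilon)}.
\]
Take $\varepsilon<1/2$. By Step 1 we may assume that $X$ is small, so the last term can be absorbed. As $\varepsilon$ is arbitrary, $\|r\|_0\le C_\varepsilon\delta^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$.

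\medskip\noindent\emph{Step 4: counterfactuals.} The observed distributions give
\[
\|\tilde J_{1z}-J_{1z}\circ A\|_0\le\delta,\qquad\|\tilde K\tilde J_{0z}-(KJ_{0z})\circ B\|_0\le\delta.
\]
By Step 3, both $\|\tilde J_{1z}-J_{1z}\|_0$ and $\|K(\tilde J_{0z}-J_{0z})\|_0$ are $O(\delta^{1-\varepsilon})$. Lemma~\ref{lem:K}(a) gives $\|w\|_0\le C\|Kw\|_\beta$. Together with \eqref{eq:interp}, this shows that $\|\tilde J_{0z}-J_{0z}\|_0=O(\delta^{1-\varepsilon})$ as well.

Finally, at $y=\tilde q_1(x)$, the two values of $P[Y_1\le y,D=d|Z=z]$ are $\tilde J_{dz}(x)$ and $J_{dz}(A(x))$. At $y=\tilde q_0(x)$, the two values of $P[Y_0\le y,D=d|Z=z]$ are $\tilde K\tilde J_{dz}(x)$ and $(KJ_{dz})(B(x))$. Both differences are $O(\delta^{1-\varepsilon})$ on $[0,T]$, and $\tilde q_d(T)>\bar y_d$ for $\tilde\theta$ near $\theta$. $\square$

\subsection{Proof of Proposition \ref{prop:unbounded}}

Take equally likely types $t=1,\dots,L+1$, independent of $Z$, with $D=1\{t\le\ell\}$ when $Z=z_\ell$. Let $U=1/2$ for $t=1$, and $U=t$ otherwise. In the first specification, $q_0$ and $q_1$ are the identity, $\xi_0$ is logistic, and $\xi_1$ is Laplace with scale $s$. Let $\varphi(x)=x+\frac1{10}\sin2\pi x$, which is strictly increasing. In the second specification, replace $\xi_0$ by $\varphi(\xi_0)$ and $q_0$ by $\varphi^{-1}$.

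For integer $t$ we have $\varphi^{-1}(t+\varphi(\xi_0))=t+\xi_0$, so the observed distributions agree. For type $1$, who is always treated, $Y_0$ is $1/2+\xi_0$ in the first specification and $\varphi^{-1}(1/2+\varphi(\xi_0))$ in the second. These are different continuous increasing functions of $\xi_0$, so their distributions differ.

It remains to check that the shocks are ordered. Let $w$ be the density of $\xi_0$ or of $\varphi(\xi_0)$. In both cases $\log w$ has bounded first and second derivatives, so $w-s^2w''$ is a probability density for small $s$. Its convolution with the Laplace density of scale $s$ is $w$, as is seen by taking Fourier transforms. $\square$

\end{document}
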